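\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Corollary]{corollary}
\declaretheorem[name=Definition]{definition}
\newcommand{\Prob}{\operatorname{Prob}}

\title{Edge Counts and the Null Distribution of Community Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Community correlations measure the dependence between two binary graphs one block at a time. The main theorem of Shen, Arroyo, Xiong and Vogelstein states that, under conditional independence, the scaled sample correlation is normal up to an error $O(1/n)$, where $n$ is the number of vertices. In this paper, we give a short and elementary proof. Once the two edge counts of a block are fixed, the statistic is a standardized hypergeometric variable. Its histogram lies close to a polygon that nearly solves $g'+xg=0$, and integrating this equation bounds the error of the distribution function and of the continuity-corrected density together. No central limit theorem, Berry--Esseen inequality, characteristic function or Stirling formula is used. The proof also shows that the original statement needs a correction within a community: the zero diagonal of the adjacency matrices shifts the mean of the limit. We compute the shift, and prove the originally stated limit for the statistic that omits the diagonal.
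\end{abstract}

\section{Introduction}

A correlation becomes a test of independence once its null distribution is known. For two binary variables, the sample correlation depends only on a $2\times2$ table, and conditioning on the margins of the table removes the unknown parameters \citep{Fisher1935}. Two binary graphs on a common vertex set produce one such table for each pair of communities.

\citet{Shen} call the resulting statistics community correlations. Their Theorems 1 and 2 concern the population correlations and their consistent estimation. Their Theorem 3, on which the test rests, gives a normal null distribution with error $O(1/n)$. Its proof applies the central limit theorem to an approximation of the numerator. This supplies no rate, and the discarded term is not negligible (Section~\ref{secEx}). \citet{Song2023} obtain a chi-square limit, stated without a rate, for a weighted sum of squared block correlations.

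Existing results offer two routes to the rate. The first is the Berry--Esseen bound for Pearson's correlation of \citet{Pinelis2016}, which builds on the concentration inequalities of \citet{ChenShao2007}. The second, and the shortest we know, is to condition on the margins and quote a normal approximation for the hypergeometric law. That law is a convolution of Bernoulli laws because its generating polynomial has real roots \citep{Vatutin1983}, so the Berry--Esseen theorem for non-identical summands applies; see \citet[Section 1]{Mattner2018}. Both routes leave the main work to a general theorem with a substantial proof of its own \citep{Vershynin2026}, and both need a further argument for densities. The hypergeometric probabilities can also be expanded directly, at the cost of longer estimates \citep{Lahiri2006}.

In this paper, we keep the conditioning and replace the general theorems by one first-order differential equation. The argument takes about a page and covers distribution functions and densities at once. From probability it uses only the hypergeometric variance and Chebyshev's inequality.

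The ingredients have a long history. \citet{Pearson1895} derived differential equations for frequency curves from the slope of the hypergeometric polygon, and measuring normality by the defect in a Gaussian differential equation is the idea of \citet{Stein1972}. Our two quadratics $c$ and $d$ are the discrete Stein kernels of the hypergeometric law \citep{Ernst2019}, and our polygon is a multiple of the zero-bias density of \citet{Goldstein1997}, averaged over one lattice spacing. \citet{Germain2023} use related identities to compare discrete and continuous laws. The order of the hypergeometric bound is known, and the route through real roots has a better constant. What we add is the short derivation, and the correction within a community. The proofs are collected in the appendix.

\section{Defining the Null Model}

\subsection{The Stochastic Block Model}

Let $\mathbf A_1,\mathbf A_2\in\{0,1\}^{n\times n}$ be symmetric with zero diagonals, and let $\mathbf Y\in\{1,\ldots,K\}^n$ be the community labels \citep{Holland1983}. The labels are either fixed or i.i.d.\ with probabilities $\pi_k>0$. Community $k$ has $n_k$ vertices. The \emph{block} $(k,l)$ is the set of unordered pairs of distinct vertices with labels $k$ and $l$.

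Given the labels, the pairs $(\mathbf A_1(i,j),\mathbf A_2(i,j))$, $i<j$, are independent, and those in a common block have a common law. We write $(A_1,A_2)$ for a pair with that law. This is the sampling assumption used in the proofs of \citet{Shen}. It excludes random degree parameters shared by the edges at a vertex.

\subsection{Conditional and Unconditional Independence}

\begin{definition}
The graphs are conditionally independent on $(k,l)$ if $A_1$ and $A_2$ are independent under the law of block $(k,l)$. They are unconditionally independent if $A_1$ and $A_2$ are independent when the block is drawn at random, through two independent labels.
\end{definition}

\section{Population Correlations}

Fix a block $(k,l)$, and under its law put
\begin{align*}
p_i=\Prob(A_i=1),\qquad \Sigma_i=p_i(1-p_i),\qquad \Sigma_{12}=\Prob(A_1=A_2=1)-p_1p_2.
\end{align*}
The community correlation is $\rho(k,l)=\Sigma_{12}/\sqrt{\Sigma_1\Sigma_2}$. Here and below, a correlation with zero denominator is set to $0$. The maximum community correlation is $\rho^m=\max_{k,l}|\rho(k,l)|$, and the graph correlation $\rho$ is the same ratio under the unconditional law. For completeness we include the first two results of \citet{Shen}, with their numbering.

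\begin{restatable}{theorem}{thmOne}\label{thm1}
The correlations $\rho(k,l)$, $\rho^m$ and $\rho$ vanish if and only if the graphs are, respectively, conditionally independent on $(k,l)$, conditionally independent on every block, and unconditionally independent.
\end{restatable}

\section{Sample Method and Consistency}

\subsection{Sample Community Correlations via Edge Counts}

\begin{itemize}
\item \textbf{Input}: The graphs $\mathbf A_1,\mathbf A_2$, the labels $\mathbf Y$, and a block $(k,l)$.
\item \textbf{Step 1 (Block Size)}: If $k\ne l$, put $N=M=n_kn_l$. If $k=l$, put $N=n_k(n_k-1)/2$ and $M=n_k^2/2$. The block has $N$ elements.
\item \textbf{Step 2 (Edge Counts)}: Within the block, count the edges $a$ of the first graph, the edges $b$ of the second, and the common edges $H$.
\item \textbf{Output}: The two correlations
\begin{align}\label{eqRho}
\hat\rho(k,l)=\frac{MH-ab}{\sqrt{a(M-a)\,b(M-b)}},\qquad
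\tilde\rho(k,l)=\frac{NH-ab}{\sqrt{a(N-a)\,b(N-b)}}.
\end{align}
\end{itemize}

The statistic $\hat\rho$ is that of \citet{Shen}. Indeed, their encoder embedding averages $\mathbf A_1$, $\mathbf A_2$ and their entrywise product over an $n_k\times n_l$ submatrix. These averages are $a/M$, $b/M$ and $H/M$, so their sample covariance and variances are
\begin{align*}
\hat\Sigma_{12}=\frac HM-\frac{ab}{M^2},\qquad
\hat\Sigma_1=\frac aM\Big(1-\frac aM\Big),\qquad
\hat\Sigma_2=\frac bM\Big(1-\frac bM\Big).
\end{align*}
The statistic $\tilde\rho$, also used by \citet{Song2023}, omits the diagonal entries. The two agree when $k\neq l$. When all pairs are identically distributed, taking $K=1$ gives the sample graph correlation.

\subsection{Consistency of the Sample Correlations}

\begin{restatable}{theorem}{thmTwo}\label{thm2}
If $n_k,n_l\to\infty$, then $(\hat\Sigma_{12},\hat\Sigma_1,\hat\Sigma_2)\to(\Sigma_{12},\Sigma_1,\Sigma_2)$ in probability. If also $\Sigma_1\Sigma_2>0$, then $\hat\rho(k,l)$ and $\tilde\rho(k,l)$ converge in probability to $\rho(k,l)$. If these conditions hold for all blocks, then $\max_{k,l}|\hat\rho(k,l)|\to\rho^m$ in probability.
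\end{restatable}

The sample maximum in \citet{Shen} carries the weights $\sqrt{n_kn_l}/n$. These weights change the value of the limit, so we leave them out.

\subsection{Asymptotic Null Distribution and Validity}

The original theorem writes its error as $|f_U(x)-f_V(x)|$, where $U$ is the scaled correlation and $V$ is normal. Since $U$ is discrete, this has to refer either to distribution functions or to a continuity-corrected density. We prove both versions.

\begin{definition}
Let $U$ be one of the correlations in~\eqref{eqRho}, multiplied by a scale factor. Let $f_U$ be the density of the variable obtained by replacing $H$ with $H+\xi$, where $\xi$ is independent and uniform on $[-\frac12,\frac12)$. When $a$ or $b$ lies in $\{0,N\}$, that variable is taken to be $\xi$ itself. With $\Phi_{m,v}$ and $\phi_{m,v}$ the normal distribution function and density of mean $m$ and variance $v$, put
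\begin{align*}
\Delta(U;m,v)=\sup_{x\in\mathbb R}\,\max\big\{|\Prob(U\le x)-\Phi_{m,v}(x)|,\ |f_U(x)-\phi_{m,v}(x)|\big\}.
\end{align*}
\end{definition}

\begin{restatable}{theorem}{thmThree}\label{thm3}
Assume that the graphs are conditionally independent on $(k,l)$, and that $0<p_1,p_2<1$.
\begin{enumerate}
\item[(1)] For fixed labels with $N\geq1$,
\begin{align*}
\Delta\big(\sqrt N\,\tilde\rho(k,l);0,1\big)\le\frac{14}{\sqrt{N\Sigma_1\Sigma_2}}.
\end{align*}
When $k\ne l$, the statistic on the left is $\sqrt{n_kn_l}\,\hat\rho(k,l)$.
\item[(2)] For fixed labels with $k=l$ and $n_k\ge2$, there is a constant $C$ depending only on $p_1,p_2$ such that
\begin{align*}
\Delta\big(n_k\tilde\rho(k,k);0,2\big)\le\frac C{n_k},\qquad
\Delta\big(n_k\hat\rho(k,k);\beta_0,2\big)\le\frac C{n_k},\qquad
\beta_0=\sqrt{\frac{p_1p_2}{(1-p_1)(1-p_2)}}.
\end{align*}
\item[(3)] For fixed $p_1,p_2$, all three distances are $O(1/n)$ if the labels are i.i.d., or if they are fixed with $n_k/n$ and $n_l/n$ bounded away from zero.
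\end{enumerate}
\end{restatable}

For $k\ne l$, this is Theorem 3 of \citet{Shen}, with an explicit constant. For $k=l$, they state a centered normal limit of variance $2$. By part (2), that statement is true for $\tilde\rho$, with the claimed rate, and false for $\hat\rho$. The conditions on $p_1,p_2$ and on the community sizes are not written in the original, and Section~\ref{secEx} shows that they cannot simply be dropped. Part (1) also covers sparse graphs, as long as $N\Sigma_1\Sigma_2\to\infty$. It holds without change for directed graphs with independent ordered pairs, where $N$ counts the ordered pairs in the block.

\begin{corollary}\label{cor1}
If the assumptions of Theorem~\ref{thm3}(3) hold for every block, then $T=\max_{k\le l}\sqrt N\,|\tilde\rho(k,l)|$, with $N$ the size of block $(k,l)$, satisfies
\begin{align*}
\sup_{x\ge0}\big|\Prob(T\le x)-(2\Phi_{0,1}(x)-1)^{K(K+1)/2}\big|=O(1/n).
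\end{align*}
\end{corollary}

\section{Examples}\label{secEx}

The following exact calculations explain where our statement and proof depart from the original.

\subsection{The Zero Diagonal}

The diagonal changes $\hat\rho(k,k)$ by an amount of order $1/n_k$, which survives multiplication by $n_k$. If $p_1=p_2=p$, the limiting mean is $\beta_0=p/(1-p)$. At $p=0.2$, a value used in the simulations of \citet{Shen}, the shift is only $0.25$. At $p=0.9$ it is $9$, and a test that rejects when $n_k|\hat\rho(k,k)|>4$ has limiting type 1 error above $0.999$.

\subsection{Degenerate and Small Blocks}

If $k\ne l$ and $p_1\in\{0,1\}$, then $\hat\rho(k,l)=0$ identically, and there is no normal limit. In any block, the statistic is a function of $(H,a,b)$ and so has an atom of mass at least $(N+1)^{-3}$. Its distribution function is then at distance at least $\frac12(N+1)^{-3}$ from every continuous one. Hence the error is not $O(1/n)$ when $n_k$ and $n_l$ grow like $\log n$.

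\subsection{The Original Approximation}

For $k\neq l$, the proof in \citet{Shen} replaces $\sqrt N\hat\Sigma_{12}$ by $\gamma=(H-p_2a)/\sqrt N$. The difference is $\sqrt N(a/N)(p_2-b/N)$, whose limiting variance is $p_1^2\Sigma_2>0$. Moreover, $\gamma$ has variance $p_1\Sigma_2$, rather than the stated $\Sigma_1\Sigma_2$. The two discrepancies cancel, so the limit found there is correct. Conditioning on $a$ and $b$ makes such an approximation unnecessary.

\section{Conclusion}

Given its edge counts, a block has only one random quantity left, and the sample correlation is an affine function of it. A two-term recurrence and an integrating factor then give the null distribution with error $O(1/n)$. For testing, the practical consequence is to omit the diagonal within each community. The argument relies on binary edges that are exchangeable within a block, so weighted and degree-corrected graphs would need other tools.

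\clearpage
\begin{center}{\large\bf APPENDIX}\end{center}

\section*{Theorem Proofs}

\thmOne*
\begin{proof}
Under either law, and for $x,y\in\{0,1\}$,
\begin{align*}
\Prob(A_1=x,A_2=y)-\Prob(A_1=x)\Prob(A_2=y)=(-1)^{x+y}\Sigma_{12},
\end{align*}
because the left side is the covariance of $A_1$ or $1-A_1$ with $A_2$ or $1-A_2$. So independence is equivalent to $\Sigma_{12}=0$. This is equivalent to zero correlation, since a vanishing variance forces $\Sigma_{12}=0$.
\end{proof}

\thmTwo*
\begin{proof}
The ratios $a/N$, $b/N$ and $H/N$ are averages of $N$ i.i.d.\ indicators, so they converge in probability to their means by Chebyshev's inequality. Also $N/M\to1$. Each claim follows by continuity.
\end{proof}

The next lemma is the core of Theorem~\ref{thm3}. We write $\Phi=\Phi_{0,1}$ and $\phi=\phi_{0,1}$, and use $\phi\le0.4$ and $|\phi'|\le0.25$.

\begin{lemma}\label{lem1}
Let $0<a,b<N$ be integers, and let $H$ have the hypergeometric law $h(j)=\binom aj\binom{N-a}{b-j}/\binom Nb$. Put
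\begin{align*}
\mu=\frac{ab}N,\qquad s^2=\frac{a(N-a)\,b(N-b)}{N^3},\qquad W=\frac{H-\mu}s.
\end{align*}
Then $\Delta(W;0,1)\le6/s$, where $f_W$ is the density of $W+\xi/s$.
\end{lemma}

\begin{proof}
Let $x_j=(j-\mu)/s$ and $I_j=[x_j-\frac1{2s},x_j+\frac1{2s})$, so that $f=f_W$ equals $s\,h(j)$ on $I_j$. The hypergeometric variance formula gives $EW^2=N/(N-1)\le2$.

\medskip\noindent\emph{The polygon.}
Put $c(t)=t(N-a-b+t)/N$ and $d(t)=(a-t)(b-t)/N$. Then, for all integers $j$ and real $t$,
\begin{align}\label{eqId}
d(j)h(j)=c(j+1)h(j+1),\qquad c(t)-d(t)=t-\mu,\qquad c(\mu)=d(\mu)=s^2.
\end{align}
The first identity is $(m-i)\binom mi=(i+1)\binom m{i+1}$ applied to both factors of $h$, and the others follow by expanding. The interval $[\max(0,a+b-N),\min(a,b)]$ contains $\mu$ and the support of $h$. On it the four linear factors of $c$ and $d$ are nonnegative, so $c$ increases and $d$ decreases. Thus, whenever $h(j)>0$, the numbers $c(j)$ and $d(j)$ are nonnegative and $s^2$ lies between them.

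Let $g$ be linear on each $I_j$, running from $c(j)h(j)/s$ at the left end to $d(j)h(j)/s$ at the right end. It is nonnegative and compactly supported, and by~\eqref{eqId} it is continuous. The value $s^2h(j)/s$ of $f$ on $I_j$ lies between the two end values, so $g$ attains it on the closure of $I_j$. As $I_j$ has length $1/s$, inside $I_j$ we have
\begin{align}\label{eqSlope}
g'=(d(j)-c(j))h(j)=-x_jf,\qquad |g-f|\le\frac{|g'|}s=\frac{|x_j|f}s.
\end{align}
Consequently,
\begin{align*}
\int|g-f|\le\frac{E|W|}s\le\frac{\sqrt2}s,\qquad
\int g=-\int xg'=\sum_jx_j^2h(j)\le2.
\end{align*}

\medskip\noindent\emph{The differential equation.}
Let $R=g'+xg$. By~\eqref{eqSlope}, $R=(x-x_j)g+x_j(g-f)$ inside $I_j$, and hence
\begin{align*}
\int|R|\le\frac1{2s}\int g+\frac{EW^2}s\le\frac3s.
\end{align*}
Integrate $(ge^{x^2/2})'=Re^{x^2/2}$ from $0$ to $x$, and put $\alpha=\sqrt{2\pi}\,g(0)$. This gives
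\begin{align*}
g(x)-\alpha\phi(x)=\int_0^xR(y)\,e^{-(x^2-y^2)/2}\,dy.
\end{align*}
For $y$ between $0$ and $x$ we have $x^2-y^2\ge(x-y)^2$. So the exponential is at most $1$, and for fixed $y$ its integral over the relevant $x$ is at most $\int_0^\infty e^{-t^2/2}dt=\sqrt{\pi/2}$. Therefore
\begin{align}\label{eqClose}
\sup|g-\alpha\phi|\le\frac3s,\qquad
\int|f-\alpha\phi|\le\frac{\sqrt2+3\sqrt{\pi/2}}s\le\frac{5.2}s.
\end{align}

\medskip\noindent\emph{The two bounds.}
Both $f$ and $\phi$ integrate to $1$, so~\eqref{eqClose} gives $|1-\alpha|\le5.2/s$, and then $\frac12\int|f-\phi|\le5.2/s$. The distribution function of $W+\xi/s$ is thus within $5.2/s$ of $\Phi$. Removing $\xi/s$, which has size at most $1/(2s)$, adds at most $0.2/s$. Finally, for each $x$ there is a $y$ with $|y-x|\le1/s$ and $g(y)=f(x)$, so
\begin{align*}
|f(x)-\phi(x)|\le|g(y)-\alpha\phi(y)|+|\alpha-1|\phi(y)+|\phi(y)-\phi(x)|\le\frac{3+2.08+0.25}s\le\frac6s. &\qedhere
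\end{align*}
\end{proof}

\thmThree*
\begin{proof}
By the triangle inequality, $\Delta$ is at most the average of its conditional values. We condition on $(a,b)$. The two edge sets in the block are then independent uniform subsets of sizes $a$ and $b$, so $H$ has the law in Lemma~\ref{lem1}. When $0<a,b<N$, equation~\eqref{eqRho} gives exactly
\begin{align*}
\sqrt N\,\tilde\rho(k,l)=W.
\end{align*}
Put $\hat p_1=a/N$, $\hat p_2=b/N$ and $\sigma^2=N\Sigma_1\Sigma_2$. Let $G$ be the event that $|\hat p_i-p_i|\le\Sigma_i/2$ for $i=1,2$. On $G$ we have $\hat p_i(1-\hat p_i)\ge\Sigma_i/2$, since $t(1-t)$ is $1$-Lipschitz on $[0,1]$. Together with Chebyshev's inequality and $\Sigma_i\le1/4$, this gives
\begin{align}\label{eqGood}
s\ge\frac\sigma2\ \text{ on }G,\qquad
\Prob(G^c)\le\frac4{N\Sigma_1}+\frac4{N\Sigma_2}\le\frac2{\sigma^2}.
\end{align}

(1) The conditional distance is at most $12/\sigma$ on $G$, by the lemma. It is always at most $3$: for $s>3$ use the lemma, and for $s\le3$ the conditional density is at most $\max(s,1)\le 3$. Hence $\Delta\le\min(3,\,12/\sigma+6/\sigma^2)\le14/\sigma$.

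\medskip
(2) Let $U$ be either statistic, and put $\tau=N/M=1-1/n_k$. Note that $N\ge n_k^2/4$. Substituting $H=\mu+sW$ in~\eqref{eqRho} gives $U=\lambda W+\beta$ on $G$. For $\tilde\rho$ we have $\lambda=\sqrt{2/\tau}$ and $\beta=0$, while for $\hat\rho$,
\begin{align*}
\lambda=\sqrt{\frac{2(1-\hat p_1)(1-\hat p_2)}{\tau(1-\tau\hat p_1)(1-\tau\hat p_2)}},\qquad
\beta=\sqrt{\frac{\hat p_1\hat p_2}{(1-\tau\hat p_1)(1-\tau\hat p_2)}}.
\end{align*}
On $G$, the point $z=(\hat p_1,\hat p_2,\tau)$ lies in a fixed compact box inside $(0,1)^2\times[\frac12,1]$, where $\lambda$ and $\beta$ are smooth and $\lambda>0$. At the point $z_0=(p_1,p_2,1)$ of this box, $(\beta,\lambda^2)$ equals the claimed mean and variance.

By the lemma and~\eqref{eqGood}, the conditional distance from the normal law with parameters $(\beta,\lambda^2)$ is $O(1/n_k)$ on $G$. The functions $\Phi((x-\beta)/\lambda)$ and $\phi((x-\beta)/\lambda)/\lambda$ are Lipschitz in $z$ on the box, uniformly in $x$, because $(1+t^2)\phi(t)$ is bounded. Replacing $z$ by $z_0$ therefore costs, on average, a constant times
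\begin{align*}
E|\hat p_1-p_1|+E|\hat p_2-p_2|+(1-\tau)\le\frac1{\sqrt N}+\frac1{n_k}\le\frac3{n_k}.
\end{align*}
Off $G$, either the conditional density is that of $\xi$, or by~\eqref{eqRho} a unit change in $H$ changes $U$ by at least $4n_k/M=8/n_k$. In both cases the conditional distance is at most $n_k$. By~\eqref{eqGood}, this event contributes at most $2n_k/\sigma^2=O(1/n_k)$.

\medskip
(3) For fixed labels, this is immediate from (1) and (2). For i.i.d.\ labels, condition on them. By Chebyshev's inequality, $n_k\ge n\pi_k/2$ and $n_l\ge n\pi_l/2$ except with probability $O(1/n)$. On the exceptional event the conditional distance is bounded by a constant, by (1) and (2) if $N\ge1$ and trivially if $N=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
Given the labels, the blocks are independent. Apply Theorem~\ref{thm3}(1) to each factor of $\Prob(T\le x\mid\mathbf Y)$, use $|\prod u_i-\prod v_i|\le\sum|u_i-v_i|$ for numbers in $[0,1]$, and average over the labels as in part (3).
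\end{proof}

\end{document}
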